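# Rate-Distortion-Perception Tradeoff for Gaussian Vector Sources with Few Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under active distortion and perception constraints, the optimal code for an $L$-dimensional Gaussian source spends rate on every component, so its encoder reads all $L$ dimensions. We ask what is achievable when the encoder may take only $k$ linear measurements, possibly random and adaptive. We assume squared-error distortion and unlimited common randomness. Perception is measured on the unconditional reconstruction law, by the Kullback-Leibler (KL) divergence or the Wasserstein-2 distance. We give a convex program $R^*_\kappa$ with a real measurement budget $\kappa$, and prove that the minimum information rate $R_k$ satisfies
$$R_k^*\le R_k\le \tfrac{2k}{2k-1}\,R^*_{k-1/2}$$
for every covariance matrix and all distortion and perception levels. The shift $1/2$ is the smallest that works for all $k$, and the program is exact in the limit of long, jointly measured blocks. The leading principal components are the best fixed measurements. However, when $k<L$ and their rate is positive and finite, random measurements are strictly better precisely when the perception constraint is active for them. A point that requires $R$ nats with full access to the source requires at most $kR/(k-\frac12-2R)$ nats with $k>2R+\frac12$ random measurements, in any dimension. For a white source at perfect perception, fixed measurements require at least $LR/k$ nats.

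## I. Introduction

The rate-distortion-perception (RDP) function of Blau and Michaeli [1] is the least rate at which a source can be reproduced with a prescribed distortion and with a law close to its own. Its operational meaning was established in [2] through the strong functional representation lemma (SFRL) [3]. The scalar Gaussian case was solved in [4].

Qian et al. [5] solved the Gaussian vector case by a generalized reverse water-filling; see also [6]. For Wasserstein-2 perception, their formula has since been extended to limited common randomness [7], [8] and shown to be the worst case among sources of a given covariance [9]. A survey is given in [10]. The best decoder for a given observation is described in [11], and the usefulness of randomized encoders under a perception constraint is demonstrated in [12].

A central finding of [5] is that, when both constraints are active, no component is left uncoded. This affects the front end of the encoder. A classical encoder can project onto the components above the water level and discard the others. The encoder of [5] needs all $L$ components, however small the rate. Yet a sensor array or a linear analysis transform may supply far fewer than $L$ numbers. *Which $k$ linear measurements should a perception-aware encoder take, and what does the restriction cost?*

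Without a perception constraint, this is a problem of indirect source coding [13], and existing results point to principal component analysis (PCA). Optimal sub-Nyquist samplers keep the strongest spectral components [14], principal components are the most informative measurements of a Gaussian vector [15], and adaptivity does not improve its mean-square recovery [16]. To our knowledge, the question has not been studied with a perception constraint.

We show that the answer changes. Every component can receive a *fraction* of a measurement, and the fractions solve a convex program that contains the program of [5] as the case $k=L$. This program is a lower bound for all random and adaptive schemes. It is attained, one source vector at a time, at the price of half a measurement and that half's share of the rate. Time-sharing among principal components does not achieve this in general. We use instead a random subspace onto which white noise projects as an exact one-parameter Gaussian mixture, which the decoder converts into an exactly Gaussian reconstruction.

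The gain can be large. Take a white source with $L=1000$, $k=100$, perfect perception and distortion $1.82$ per unit-variance component. Full access requires $4.07$ nats and the best fixed measurements require $83.04$ nats. The optimal scheme requires between $4.22$ and $4.25$ nats. For perfect perception we also solve the program in closed form for every spectrum, and show that one measurement already attains the leading high-distortion term found in [5].

Several ingredients have precedents. The analysis of the subspace uses the simplest Blaschke–Petkantschin formula [17], in the spirit of the ellipsoid identity of Furstenberg and Tzkoni [18], together with the Brascamp–Lieb variance inequality [19]. Matrices of the form $(I+tB)^{-1}$ are known to approximate the mean projection of a random sketch [20]. Capped proportional allocations like ours occur in the $k$-support norm [21] and in gradient sparsification [22].

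Section II gives the model, Section III treats fixed measurements, and Section IV contains the main results. The proofs are in the appendices.

*Notation:* Logarithms are natural unless a base is shown. The orthogonal projection onto a subspace $S$ is $\Pi_S$, and $\inf\emptyset=\infty$. We write
$$r(x)=\tfrac12\log\tfrac1{1-x}\quad(0\le x<1),\qquad r(x)=\infty\quad(x\ge1).$$

## II. System Model and Preliminaries

Let $X\sim\mathcal N(0,\Theta^T\Lambda\Theta)$, where $\Theta$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_L)$ with $\lambda_1\ge\dots\ge\lambda_L>0$. Put $Z=\Theta X$ and $G=\Lambda^{-1/2}Z\sim\mathcal N(0,I)$. The perception loss $\phi(P_X,P_{\hat X})$ is either $D_{\rm KL}(P_{\hat X}\|P_X)$ or $W_2^2(P_X,P_{\hat X})$. Unless stated otherwise, results hold for both, with $0\le D<\infty$ and $0\le P\le\infty$.

**Definition 1 (Measurement Scheme).** Let $k\in\{1,\dots,L\}$. A $k$-measurement scheme consists of:

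1. a common seed $K$, independent of $X$;
2. measurements $Y_j=a_j^TX$, $j=1,\dots,k$, where $a_j$ is a measurable function of $(K,Y^{j-1})$;
3. a reconstruction $\hat X$, generated from $(K,Y^k)$ and independent randomness.

Its rate is $I(X;\hat X|K)$. The measurements are *fixed* if the $a_j$ are constants.

**Definition 2 (Measurement-Limited RDP Functions).** $R_k(D,P)$ is the infimum of the rates of $k$-measurement schemes with
$$\mathbb E\|X-\hat X\|^2\le D,\qquad \phi(P_X,P_{\hat X})\le P .$$
The same infimum over fixed measurements is $R_k^{\rm fix}(D,P)$.

As in [5], the law $P_{\hat X}$ is averaged over the seed. Since $I(X;\hat X|K)=I(X;K,\hat X)$, the function $R_L$ is the usual RDP function $R(D,P)$. For any of the functions in this paper, we call the perception constraint *active* if the value at $(D,P)$ exceeds the value at $(D,\infty)$.

The rate has its usual operational meaning. Let $R_k^o$ be the least expected length of a prefix-free message, computed from $(K,Y^k)$, from which a decoder knowing $K$ meets both constraints. Data processing and the SFRL [3], applied conditionally on $K$, give
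$$R_k\le R_k^o\le R_k+\log_2(R_k+1)+5,$$
where rates are in bits in this display only.

Following [5], define
$$D_\ell(q,\hat\lambda)=\lambda_\ell-2\sqrt{\lambda_\ell\hat\lambda q}+\hat\lambda,$$
$$P_\ell(\hat\lambda)=\tfrac12\Big(\tfrac{\hat\lambda}{\lambda_\ell}-1+\log\tfrac{\lambda_\ell}{\hat\lambda}\Big)\ \ \text{(KL)},\qquad P_\ell(\hat\lambda)=\big(\sqrt{\lambda_\ell}-\sqrt{\hat\lambda}\big)^2\ \ (W_2).$$
These functions are convex. Suppose that a scheme produces a vector $\hat G$ with
$$\hat G\sim\mathcal N(0,I),\qquad \mathbb E[G_\ell\hat G_\ell]\ge\sqrt{q_\ell}\quad\text{for all }\ell. \tag{1}$$
Then $\hat X=\Theta^T\mathrm{diag}(\hat\lambda_\ell^{1/2})\hat G$ meets the constraints $(D,P)$ whenever
$$\hat\lambda_\ell\ge0,\qquad \sum_\ell D_\ell(q_\ell,\hat\lambda_\ell)\le D,\qquad \sum_\ell P_\ell(\hat\lambda_\ell)\le P. \tag{2}$$

## III. Fixed Measurements

With the water levels written as $\lambda_\ell(1-q_\ell)$, Theorems 3 and 5 of [5] state that
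$$R(D,P)=\min\Big\{\sum_\ell r(q_\ell):\ q\in[0,1]^L,\ (q,\hat\lambda)\text{ satisfies (2)}\Big\}. \tag{3}$$
The minimum is attained by the test channels
$$\hat G_\ell=\sqrt{q_\ell}\,G_\ell+\sqrt{1-q_\ell}\,N_\ell, \tag{4}$$
where $N\sim\mathcal N(0,I)$ is independent noise. These use one measurement for each $\ell$ with $q_\ell>0$.

**Theorem 1.** $R_k^{\rm fix}(D,P)$ is the value of (3) under the additional constraints $q_\ell=0$ for $\ell>k$. In particular, the $k$ leading principal components are optimal fixed measurements.

*Proof:* See Appendix A.

## IV. Random and Adaptive Measurements

### A. A Random Subspace

We first show how $m$ measurements can be shared among $d>m\ge1$ components. Given $B=\mathrm{diag}(b_1,\dots,b_d)\succ0$, let $(T,V)\in(0,\infty)\times\mathbb R^d$ have density proportional to
$$t^{(d-m)/2-1}\exp\big(-\tfrac12v^T(I+tB)v\big). \tag{5}$$
The marginal density of $T$ is proportional to $t^{(d-m)/2-1}\prod_i(1+tb_i)^{-1/2}$, which is integrable because $d>m\ge1$. Given $T$, we have $V\sim\mathcal N(0,(I+TB)^{-1})$. Given $V$, the product $T\,V^TBV$ is chi-squared with $d-m$ degrees of freedom.

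Draw $V_2,\dots,V_m$ from $\mathcal N(0,B^{-1})$, independently of each other and of $(T,V)$. Define
$$S=\mathrm{span}(V,V_2,\dots,V_m),\qquad \sigma_i(B)=\mathbb E\,(1+Tb_i)^{-1/2}.$$
The subspace $S$ has dimension $m$ almost surely.

**Theorem 2.**

1. Conditionally on $S$, we have $V\sim\mathcal N(0,\Pi_S)$.
2. For every $p\in(0,1)^d$ with $\sum_ip_i\le m-\frac12$, there is a diagonal $B\succ0$ such that $\sigma_i(B)\ge\sqrt{p_i}$ for all $i$.

*Proof:* See Appendix B.

This yields a scheme for a standard Gaussian vector $G\in\mathbb R^d$. The seed is $S$, and the encoder takes the $m$ measurements that determine $\Pi_SG$. For $\alpha\in(0,1)$, set
$$V'=\Pi_S\big(\sqrt\alpha\,G+\sqrt{1-\alpha}\,N\big),\qquad T'=\frac{\zeta}{V'^TBV'},\qquad \hat G=(I+T'B)^{1/2}V', \tag{6}$$
where $N\sim\mathcal N(0,I)$ and $\zeta\sim\chi^2_{d-m}$ are drawn independently.

By part 1, $V'$ has the law of $V$. Hence $(T',V')$ has density (5), and $\hat G$ is exactly $\mathcal N(0,I)$. Since $\mathbb E[G|S,V',T']=\sqrt\alpha\,V'$, we obtain
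$$\mathbb E[G_i\hat G_i]=\sqrt\alpha\;\mathbb E\big[(1+Tb_i)^{1/2}V_i^2\big]=\sqrt\alpha\,\sigma_i(B). \tag{7}$$
The rate is at most $I(G;V'|S)=m\,r(\alpha)$. Thus a fraction $p_i$ of a measurement buys a correlation of at least $\sqrt{\alpha p_i}$.

### B. RDP Function with $k$ Measurements

For real $\kappa>0$, define
$$R^*_\kappa(D,P)=\min_{p,q,\hat\lambda}\ \sum_{\ell=1}^Lp_\ell\,r\Big(\frac{q_\ell}{p_\ell}\Big)\quad\text{s.t.}\quad 0\le q_\ell\le p_\ell\le1,\quad \sum_\ell p_\ell\le\kappa,\quad\text{and (2)}. \tag{8}$$
Terms with $p_\ell=0$ are zero. The objective is a sum of perspectives of $r$, so it is convex and lower semicontinuous. The feasible set is convex and compact, so every finite value is attained. For $\kappa=L$, the choice $p_\ell=1$ is optimal and gives (3).

**Theorem 3.** For every $k\in\{1,\dots,L\}$ and every $(D,P)$,
$$R^*_k(D,P)\ \le\ R_k(D,P)\ \le\ \frac{2k}{2k-1}\,R^*_{k-1/2}(D,P).$$
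When finite, the upper bound is met by a scheme with non-adaptive measurements and a Gaussian reconstruction law.

*Proof:* See Appendix C.

The gap closes when several source vectors are measured together.

**Corollary 1.** Let $R_k^{(n)}$ be the function of Definition 2 for the $nL$-dimensional source formed by $n$ independent copies of $X$. For every $\kappa\in(0,L]$,
$$\lim_{n\to\infty}\tfrac1nR^{(n)}_{\lfloor n\kappa\rfloor}(nD,nP)=R^*_\kappa(D,P).$$

The next corollary shows that a number of measurements depending only on the rate is enough to approach (3).

**Corollary 2.** If $R=R(D,P)$ and $2R+\frac12<k\le L$, then
$$R_k(D,P)\le k\,r\Big(\frac{2R}{k-\frac12}\Big)\le\frac{kR}{k-\frac12-2R}.$$

*Proofs:* See Appendix D.

### C. Generalized Reverse Water-Filling with a Measurement Budget

**Theorem 4.** Let $0<\kappa<L$ and $0<R_\kappa^*(D,P)<\infty$, and suppose that the perception constraint is active for $R^*_\kappa$. Then every optimal solution of (8) has $\hat\lambda_\ell>0$ for all $\ell$, and there are $\theta,\nu_1>0$ such that
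$$p_\ell=\min\Big\{1,\frac{\lambda_\ell\hat\lambda_\ell}{\theta}\Big\},\qquad\sum_\ell p_\ell=\kappa,\qquad 1-\frac{q_\ell}{p_\ell}=\frac{2}{1+\sqrt{1+16\nu_1^2\max\{\lambda_\ell\hat\lambda_\ell,\theta\}}}. \tag{9}$$
If $P=0$, then $\hat\lambda_\ell=\lambda_\ell$. If $P>0$, there is $\nu_2>0$ such that each $\hat\lambda_\ell$ minimizes $\nu_1D_\ell(q_\ell,\cdot)+\nu_2P_\ell(\cdot)$. The distortion and perception constraints hold with equality.

*Proof:* See Appendix E.

The budget introduces a second threshold $\theta$. Components above it are measured in full and obey the equations of [5]. Components below it share the remaining measurements, all at the same rate per measurement. Every component keeps a positive rate, however small $\kappa$ is. A limit on common randomness acts differently, since it switches off the components below a cutoff [8].

The next result is exact for every $k$, without the half-measurement gap.

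**Theorem 5.** Let $k<L$ and $0<R_k^{\rm fix}(D,P)<\infty$. Then $R_k(D,P)<R_k^{\rm fix}(D,P)$ if and only if the perception constraint is active for $R_k^{\rm fix}$.

*Proof:* See Appendix F.

Under these hypotheses, the constraint is always active if $P=0$, or if $\phi$ is the KL divergence and $P<\infty$. Indeed, an optimal solution then has $\hat\lambda_L>0=q_L$, and dropping the constraint frees distortion by allowing $\hat\lambda_L=0$. In these cases PCA is suboptimal however large the gap between $\lambda_k$ and $\lambda_{k+1}$.

### D. Perceptually Perfect Reconstruction

**Corollary 3.** Let $0<\kappa<L$. Define $\lambda_0>0$, $p_\ell$ and $\bar\lambda_\ell$ by
$$p_\ell=\min\{1,\lambda_\ell^2/\lambda_0^2\},\qquad\sum_\ell p_\ell=\kappa,\qquad\bar\lambda_\ell=\max\{\lambda_\ell,\lambda_0\}.$$
Then $R^*_\kappa(D,0)$ is positive and finite exactly when $2\sum_\ell\lambda_\ell(1-\sqrt{p_\ell})<D<2\sum_\ell\lambda_\ell$. On this interval it is parametrized by $\nu>0$ as
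$$R_\kappa^*(D,0)=\frac12\sum_\ell p_\ell\log\frac{1+\sqrt{1+16\nu^2\bar\lambda_\ell^2}}{2},\qquad D=\sum_\ell\Bigg(2\lambda_\ell-\frac{8\nu\lambda_\ell^2}{1+\sqrt{1+16\nu^2\bar\lambda_\ell^2}}\Bigg). \tag{10}$$

*Proof:* See Appendix E.

The fractions $p_\ell$ do not depend on $D$. At $P=0$, one distribution of measurement vectors therefore meets the upper bound of Theorem 3 at all distortions.

*Example (White Source).* Let $\Lambda=I$, $P=0$ and $D=2L(1-\rho)$ with $0<\rho<1$. By symmetry and convexity, $R^*_\kappa=\kappa\,r(L\rho^2/\kappa)$ for $\kappa\le L$. Theorems 1 and 3 give
$$R=L\,r(\rho^2),\qquad R_k^{\rm fix}=k\,r\Big(\frac{L^2\rho^2}{k^2}\Big),\qquad k\,r\Big(\frac{L\rho^2}{k}\Big)\le R_k\le k\,r\Big(\frac{L\rho^2}{k-\frac12}\Big).$$
The numbers in Section I correspond to $\rho=0.09$. Convexity of $r$ gives $R_k^{\rm fix}\ge LR/k$. If $L\to\infty$ with $R$ fixed, then $L\rho^2\to2R$. Hence Corollary 2 is tight apart from the shift by $1/2$, and $k<2R$ measurements are eventually insufficient at any rate.

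The example also shows why the measurements must mix the components. If the seed merely selects $k$ coordinates, spanning a subspace $S$, then
$$\mathbb E[X^T\hat X]\le\mathbb E\big[\|\Pi_SX\|_1\|\hat X\|_\infty\big]=O\big(k\sqrt{\log L}\big).$$
Scheme (6) reaches every value below $\sqrt{(k-1/2)L}$.

**Proposition 1 (High-Distortion Compression).** Fix the source and $1\le k<L$. With $D=2\sum_\ell\lambda_\ell-\epsilon$ and $\epsilon\downarrow0$,
$$R_k(D,0)=\frac{\epsilon^2}{8\sum_{\ell=1}^L\lambda_\ell^2}+O(\epsilon^4),\qquad R_k^{\rm fix}(D,0)=\frac{\epsilon^2}{8\sum_{\ell=1}^k\lambda_\ell^2}+O(\epsilon^4).$$

*Proof:* See Appendix G.

The leading term of $R_k$ is the one found in [5, Prop. 3] for an unrestricted encoder. It is attained with a single measurement.

**Proposition 2 (Sharpness of the Half Measurement).** For every $c<\frac12$ there are $k<L$ and $D$ such that the white source has $R^*_{k-c}(D,0)<\infty$ and $R_k(D,0)=\infty$.

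*Proof:* See Appendix G.

So the shift in Theorem 3 cannot be replaced by a smaller constant, whatever factor multiplies the rate.

## V. Conclusions

For Gaussian vector sources with unlimited common randomness, the RDP function under a measurement budget is governed by the convex program (8). A perception constraint spreads the rate over all components, but a few random measurements can serve all of them at once. The characterization is exact in the limit of long, jointly measured blocks. For a single vector it leaves half a measurement and a factor $2k/(2k-1)$, and we do not claim that this factor is necessary. The exact single-vector function and the case of limited common randomness remain open.

## Appendix A: Proof of Theorem 1

Achievability follows from (4). For the converse, take a scheme with fixed measurements that meets $(D,P)$. Let $\tilde G=\mathbb E[G|K,\hat X]$ and $\hat Z=\Theta\hat X$.

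The vector $\mathbb E[G|K,Y^k,\hat X]$ is the projection of $G$ onto a fixed subspace of dimension at most $k$, so $\tilde G$ lies in that subspace. The eigenvalues $q_1\ge\dots\ge q_L$ of $M=\mathbb E[\tilde G\tilde G^T]\preceq I$ therefore vanish for $\ell>k$. The error $G-\tilde G$ has covariance $I-M$, and the maximum-entropy bound gives
$$I(X;\hat X|K)=I(G;K,\hat X)\ge-\tfrac12\log\det(I-M)=\sum_\ell r(q_\ell).$$

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_L$ be the eigenvalues of $\hat\Sigma=\mathbb E[\hat Z\hat Z^T]$. The second-moment matrix of $(\tilde G,\hat Z)$ is positive semidefinite, so $\mathbb E[\tilde G\hat Z^T]=M^{1/2}C\hat\Sigma^{1/2}$ with $\|C\|_{\rm op}\le1$. We use the inequality $\mathrm{tr}(A_1\cdots A_n)\le\sum_\ell\prod_is_\ell(A_i)$, where $s_\ell$ is the $\ell$-th largest singular value [23, Sec. 3.3]. It gives
$$\mathbb E[Z^T\hat Z]=\mathrm{tr}\big(\Lambda^{1/2}M^{1/2}C\hat\Sigma^{1/2}\big)\le\sum_\ell\sqrt{\lambda_\ell q_\ell\hat\lambda_\ell}.$$
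Hence $\sum_\ell D_\ell(q_\ell,\hat\lambda_\ell)\le D$.

The same inequality gives $\mathbb E[Z^T\hat Z]\le\sum_\ell(\lambda_\ell\hat\lambda_\ell)^{1/2}$ under every coupling, so $W_2^2\ge\sum_\ell P_\ell(\hat\lambda_\ell)$. For the KL divergence, the maximum-entropy bound gives
$$D_{\rm KL}(P_{\hat Z}\|P_Z)\ge\tfrac12\Big(\mathrm{tr}(\Lambda^{-1}\hat\Sigma)-L+\log\frac{\det\Lambda}{\det\hat\Sigma}\Big)\ge\sum_\ell P_\ell(\hat\lambda_\ell).$$
The last step holds because the trace of a product of two symmetric matrices is at least the sum of products of their oppositely ordered eigenvalues. Thus $(q,\hat\lambda)$ satisfies (2). ∎

## Appendix B: Proof of Theorem 2

### 1) The conditional law of $V$

Integrating (5) over $t$ shows that $V$ has density proportional to $e^{-\|v\|^2/2}(v^TBv)^{-(d-m)/2}$. Put $\tilde V=B^{1/2}V$ and $\tilde S=B^{1/2}S$. Then $\tilde V$ has density proportional to
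$$f(v)\|v\|^{m-d},\qquad f(v)=e^{-\|B^{-1/2}v\|^2/2}.$$
The vectors $B^{1/2}V_j$, $j\ge2$, are standard Gaussian. So, given $\tilde V$, the subspace $\tilde S$ is uniform among the $m$-dimensional subspaces containing $\tilde V$.

In polar coordinates $v=se$, the measure $\|v\|^{m-d}dv$ is $s^{m-1}ds\,de$. Choosing a uniform unit vector $e$ and then a uniform subspace containing it gives the same joint law as choosing a uniform subspace and then a uniform unit vector in it. Indeed, both laws are invariant under the orthogonal group, which acts transitively on such pairs. Within an $m$-dimensional subspace, $s^{m-1}ds\,de$ is a constant multiple of Lebesgue measure. The law of $(\tilde S,\tilde V)$ is therefore proportional to
$$f(v)\,\mathrm{Leb}_{\tilde S}(dv)\,\mathrm{Unif}(d\tilde S).$$
The map $B^{-1/2}$ sends Lebesgue measure on $\tilde S$ to a multiple of Lebesgue measure on $S$. Given $S$, the density of $V$ on $S$ is thus proportional to $e^{-\|v\|^2/2}$. This proves part 1.

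### 2) The total loss is at most one half

We show that for every $B$,
$$\sum_i\sigma_i(B)^2\ge m-\tfrac12. \tag{11}$$
Let $U=\log T$ and $\psi_i(u)=(1+b_ie^u)^{-1}$. The density of $U$ is $e^{-\Phi}$, where
$$\Phi(u)=\text{const}-\tfrac{d-m}{2}u+\tfrac12\sum_i\log(1+b_ie^u),$$
$$\Phi'=\tfrac12\Big(m-\sum_i\psi_i\Big),\qquad\Phi''=\tfrac12\sum_i\psi_i(1-\psi_i)>0. \tag{12}$$
For such a density, the Brascamp–Lieb inequality [19, Thm. 4.1] states that $\mathrm{Var}\,F(U)\le\mathbb E[F'(U)^2/\Phi''(U)]$ for every bounded $C^1$ function $F$. Since $(\sqrt{\psi_i})'=-\frac12\sqrt{\psi_i}\,(1-\psi_i)$,
$$\sum_i\mathrm{Var}\sqrt{\psi_i(U)}\le\mathbb E\,\frac{\frac14\sum_i\psi_i(1-\psi_i)^2}{\frac12\sum_i\psi_i(1-\psi_i)}\le\frac12 .$$
By part 1, $\sum_i\mathbb E\psi_i(U)=\mathbb E\|V\|^2=m$. As $\sigma_i=\mathbb E\sqrt{\psi_i(U)}$, this proves (11).

### 3) Matching each coordinate

Choose $\delta>0$ with $2\delta\le\sqrt{p_i}\le1-2\delta$ for all $i$. Then choose $c\ge\log(2d)$ with $e^{-c/2}\le\delta$, and $A>2c+(2c+4)/\delta$. For $\beta\in[0,A]^d$, let $b_i=e^{\beta_i}$. By dominated convergence, $\sigma_i$ is continuous in $\beta$. By Brouwer's theorem, the map
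$$\beta_i\mapsto\min\{A,\max\{0,\beta_i+\sigma_i^2-p_i\}\},\qquad i=1,\dots,d,$$
has a fixed point. We claim that $\sigma_i^2\ge p_i$ for all $i$ at this point.

Suppose that $\sigma_i^2<p_i$ for some $i$. By (11), $\sigma_j^2>p_j$ for some $j$. The fixed-point equations force $\beta_i=0$ and $\beta_j=A$. Then $\sqrt{\psi_i(u)}\ge1-\delta$ for $u<-c$, and $\sqrt{\psi_j(u)}\le\delta$ for $u>c-A$. Since $\sigma_i<1-2\delta$ and $\sigma_j>2\delta$, it follows that
$$\Pr(U\ge-c)\ge\delta,\qquad\Pr(U\le c-A)\ge\delta. \tag{13}$$

For $u\ge c$ we have $\sum_\ell\psi_\ell\le\frac12$, so $\Phi'\ge\frac14$ by (12). Hence
$$\Pr(U\ge-c)\le(2c+4)\max_{[-c,c]}e^{-\Phi}.$$
For $u\le-A-c$ we have $\sum_\ell\psi_\ell\ge d-\frac12\ge m+\frac12$, so $\Phi'\le-\frac14$. Hence
$$\Pr(U\le c-A)\le(2c+4)\max_{[-A-c,\,c-A]}e^{-\Phi}.$$
By (13), the density is at least $\delta/(2c+4)$ at some point of each of these two intervals. By log-concavity, the same bound holds throughout $[c-A,-c]$. That interval then has probability at least $(A-2c)\delta/(2c+4)>1$, a contradiction. ∎

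## Appendix C: Proof of Theorem 3

We begin with an allocation lemma, which is used again in Appendix E.

**Lemma 1.** Let $f$ be strictly convex and differentiable on $[0,x_0)$, where $x_0\le\infty$, with $f(0)=0$ and $f=\infty$ elsewhere. Suppose that $y_\ell\in[0,x_0)$ and $\alpha\in(0,x_0)$, and that the numbers $p_\ell^\circ=\min\{1,y_\ell/\alpha\}$ sum to $\kappa$. Then $p^\circ$ is the unique minimizer of $\sum_\ell p_\ell f(y_\ell/p_\ell)$ over $p\in[0,1]^L$ with $\sum_\ell p_\ell\le\kappa$. Terms with $p_\ell=0$ are defined as limits.

*Proof:* The function $\tau(x)=xf'(x)-f(x)$ is positive and strictly increasing on $(0,x_0)$. The derivative of $pf(y_\ell/p)+\tau(\alpha)p$ with respect to $p$ is $\tau(\alpha)-\tau(y_\ell/p)$. This function of $p$ is therefore uniquely minimized on $[0,1]$ at $p^\circ_\ell$. Sum over $\ell$ and use $\sum_\ell p_\ell\le\sum_\ell p_\ell^\circ$. ∎

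### 1) Proof of the upper bound

Let $\kappa=k-\frac12$. Assume that $R^*_\kappa<\infty$, and let $(p,q,\hat\lambda)$ be optimal in (8). It suffices to produce $\hat G$ satisfying (1) at the claimed rate.

If at most $k$ of the $q_\ell$ are positive, use (4). By convexity, the rate is $\sum_\ell r(q_\ell)\le\sum_\ell p_\ell r(q_\ell/p_\ell)=R_\kappa^*$.

Suppose that more than $k$ are positive. Finiteness of the objective gives $q_\ell<p_\ell$ whenever $q_\ell>0$, so $\sum_\ell q_\ell<\kappa$. Hence some $\alpha\in(0,1)$ satisfies $\sum_\ell\min\{1,q_\ell/\alpha\}=\kappa$. Lemma 1 with $f=r$ gives $p_\ell=\min\{1,q_\ell/\alpha\}$. Put
$$H=\{\ell:p_\ell=1\},\qquad J=\{\ell:0<p_\ell<1\},\qquad m=k-|H|,\qquad d=|J|.$$
Then $\sum_{\ell\in J}p_\ell=m-\frac12$, so $m\ge1$. Also $|H|+|J|>k$, so $d>m$.

Use (4) outside $J$, which takes $|H|$ measurements. Independently, use (6) on the coordinates in $J$, with $B$ given by Theorem 2. The total number of measurements is $k$. Since $q_\ell=\alpha p_\ell$ on $J$, (7) shows that (1) holds. The rate is at most
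$$\sum_{\ell\in H}r(q_\ell)+m\,r(\alpha)=R_\kappa^*+\tfrac12r(\alpha).$$
Finally, $q_\ell\ge\alpha$ on $H$, so $R^*_\kappa\ge\kappa\,r(\alpha)$. The rate is therefore at most $(1+\frac1{2\kappa})R^*_\kappa=\frac{2k}{2k-1}R^*_\kappa$.

### 2) Proof of the lower bound

Take a scheme of finite rate $\mathcal I$ that meets $(D,P)$, and define
$$q_\ell=\mathbb E\big[(\mathbb E[G_\ell|K,\hat X])^2\big],\qquad\hat Z=\Theta\hat X,\qquad\hat\lambda_\ell=\mathbb E\hat Z_\ell^2.$$
Since $\mathcal I\ge I(G_\ell;K,\hat X)\ge r(q_\ell)$, we have $q_\ell<1$.

*Step 1: the constraints (2).* By Cauchy–Schwarz, $\mathbb E[Z_\ell\hat Z_\ell]\le(\lambda_\ell q_\ell\hat\lambda_\ell)^{1/2}$, which gives the distortion constraint. Under every coupling, $\mathbb E(Z_\ell-\hat Z_\ell)^2\ge(\lambda_\ell^{1/2}-\hat\lambda_\ell^{1/2})^2$, which gives the Wasserstein constraint. The KL constraint follows from $h(\hat Z)\le\frac12\sum_\ell\log(2\pi e\hat\lambda_\ell)$. It remains to find a feasible $p$ with $\sum_\ell p_\ell r(q_\ell/p_\ell)\le\mathcal I$.

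*Step 2: orthonormal measurements.* Write each measurement as a linear functional of $G$ and apply Gram–Schmidt sequentially. If a functional lies in the span of the earlier directions, replace it by a new orthogonal direction. Together with $K$, the new measurements determine the old ones. We may therefore assume that $Y_j=u_j^TG$, where $u_1,\dots,u_k$ are orthonormal and $u_j$ is a function of $(K,Y^{j-1})$.

Let $E_j=\{u_1,\dots,u_j\}^\perp$, with $E_0=\mathbb R^L$. By induction on $j$,
$$G\mid(K,Y^j)\ \sim\ \mathcal N\Big(\sum_{i\le j}Y_iu_i,\ \Pi_{E_j}\Big). \tag{14}$$
In particular, $Y_j$ is standard Gaussian and independent of $(K,Y^{j-1})$. For $j=k$, (14) remains true after conditioning also on $\hat X$.

*Step 3: a weighted inequality.* Let $\eta(w)=\frac12(w-1-\log w)$. We claim that whenever $w_1,\dots,w_L\ge w_0\ge1$,
$$\mathcal I\ge\sum_{\ell=1}^L\Big(\frac{w_\ell q_\ell}{2}-\eta(w_\ell)\Big)+(L-k)\,\eta(w_0). \tag{15}$$

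Let $\Omega=\mathrm{diag}(w_1,\dots,w_L)$, and let $\Omega_j$ be $\Pi_{E_j}\Omega\Pi_{E_j}$ regarded as an operator on $E_j$. On the zero space, the determinant is $1$ and the trace is $0$. By Cramer's rule,
$$\omega_j:=\frac1{u_j^T\Omega_{j-1}^{-1}u_j}=\frac{\det\Omega_{j-1}}{\det\Omega_j}.$$
This is a function of $(K,Y^{j-1})$ with values in $[w_0,\max_\ell w_\ell]$.

Consider the martingale $G^{(j)}=\mathbb E[G|K,\hat X,Y^j]$, $0\le j\le k$, and its increments $\Delta_j=G^{(j)}-G^{(j-1)}$. For $i<j$ we have $u_i^T\Delta_j=0$, so $\Delta_j\in E_{j-1}$. Also $u_j^T\Delta_j=Y_j-\mu_j$, where $\mu_j=\mathbb E[Y_j|K,\hat X,Y^{j-1}]$. Cauchy–Schwarz on $E_{j-1}$ gives
$$\omega_j(Y_j-\mu_j)^2\le\Delta_j^T\Omega\Delta_j.$$
The conditional entropy of $Y_j$ given $(K,\hat X,Y^{j-1})$ is at most its cross-entropy with $\mathcal N(\mu_j,1/\omega_j)$. Therefore
$$I(Y_j;\hat X|K,Y^{j-1})\ge\tfrac12\mathbb E\big[1+\log\omega_j-\omega_j(Y_j-\mu_j)^2\big]\ge\tfrac12\mathbb E\big[1+\log\omega_j-\Delta_j^T\Omega\Delta_j\big]. \tag{16}$$
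Orthogonality of martingale increments and (14) give
$$\sum_\ell w_\ell(1-q_\ell)=\mathbb E\big[(G-G^{(0)})^T\Omega(G-G^{(0)})\big]=\sum_j\mathbb E[\Delta_j^T\Omega\Delta_j]+\mathbb E\,\mathrm{tr}\,\Omega_k.$$
Now sum (16) over $j$. The determinants telescope, and we obtain
$$\mathcal I\ge\sum_\ell\Big(\frac{w_\ell q_\ell}2-\eta(w_\ell)\Big)+\tfrac12\mathbb E\big[\mathrm{tr}\,\Omega_k-(L-k)-\log\det\Omega_k\big].$$
The last term is the expected sum of $\eta$ over the $L-k$ eigenvalues of $\Omega_k$. These are at least $w_0$, and $\eta$ increases on $[1,\infty)$. This proves (15).

*Step 4: choice of weights.* For $\alpha\in(0,1)$, put
$$x_\ell=\max\{q_\ell,\alpha\},\qquad p_\ell(\alpha)=\frac{q_\ell}{x_\ell},\qquad w_\ell=\frac1{1-x_\ell},\qquad w_0=\frac1{1-\alpha}.$$
If $w=1/(1-x)$, then $wx/2-\eta(w)=r(x)$. In both cases $q_\ell\ge\alpha$ and $q_\ell<\alpha$, this yields
$$\frac{w_\ell q_\ell}2-\eta(w_\ell)+\eta(w_0)=p_\ell(\alpha)\big(r(x_\ell)+\eta(w_0)\big).$$
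So (15) becomes
$$\mathcal I\ge\sum_\ell p_\ell(\alpha)\,r(x_\ell)+\Big(\sum_\ell p_\ell(\alpha)-k\Big)\eta(w_0). \tag{17}$$

If at most $k$ of the $q_\ell$ are positive, let $\alpha\downarrow0$. Then $\mathcal I\ge\sum_\ell r(q_\ell)$, and $p_\ell=\mathbf 1\{q_\ell>0\}$ is the required vector.

Otherwise, $\sum_\ell p_\ell(\alpha)>k$ for small $\alpha$. This cannot persist for all $\alpha<1$, since (17) would then give $\mathcal I\ge k\,r(\alpha)\to\infty$. By continuity, $\sum_\ell p_\ell(\alpha)=k$ for some $\alpha$. By (17), this $p(\alpha)$ is the required vector. Hence $\mathcal I\ge R_k^*(D,P)$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

*Corollary 1.* Consider (8) for $n$ copies of the source, with budget $n\kappa'$ and constraints $(nD,nP)$. Averaging over the copies and using convexity shows that its value is $nR^*_{\kappa'}(D,P)$. By Theorem 3, it suffices to prove that $R^*_{\kappa'}\to R^*_\kappa$ as $\kappa'\uparrow\kappa$.

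Clearly $R^*_{\kappa'}\ge R^*_\kappa$. If $R^*_\kappa<\infty$, an optimal solution has $q_\ell<p_\ell$ whenever $q_\ell>0$. Replacing $p$ by $(\kappa'/\kappa)p$ is then feasible for $\kappa'$ near $\kappa$, and it changes the objective continuously. ∎

*Corollary 2.* The case $R=0$ is trivial. Otherwise, let $(q,\hat\lambda)$ be optimal in (3), and put
$$\kappa=k-\tfrac12,\qquad\alpha=2R/\kappa<1,\qquad p_\ell=\min\{1,2r(q_\ell)/\alpha\}.$$
Then $\sum_\ell p_\ell\le\kappa$. Since $x\le2r(x)$, we have $q_\ell\le\alpha p_\ell$ whenever $p_\ell<1$, and also $2r(\alpha)/\alpha\ge1$. Thus $p$ is feasible, and for every $\ell$,
$$p_\ell\,r(q_\ell/p_\ell)\le r(q_\ell)\,\frac{2r(\alpha)}\alpha.$$
Summing gives $R^*_\kappa\le\kappa\,r(\alpha)$, so $R_k\le k\,r(\alpha)$ by Theorem 3. The second inequality follows from $r(\alpha)\le\alpha/(2(1-\alpha))$. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 3

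### 1) The multipliers

Fix an optimal solution. Its rate is positive, so $\hat\lambda_\ell q_\ell>0$ for some $\ell$; otherwise $q=0$ would be feasible. A small increase of this $q_\ell$ makes the distortion constraint strict at finite rate. If $P>0$, a small move of $\hat\lambda$ toward $\lambda$ then makes the perception constraint strict as well. Here $P<\infty$ because the constraint is active. If $P=0$, we fix $\hat\lambda=\lambda$ and omit that constraint.

Slater's condition therefore holds. There are multipliers $\nu_1,\nu_2\ge0$, satisfying complementary slackness, such that the solution minimizes
$$\sum_\ell\big[p_\ell r(q_\ell/p_\ell)+\nu_1D_\ell(q_\ell,\hat\lambda_\ell)+\nu_2P_\ell(\hat\lambda_\ell)\big] \tag{18}$$
subject to the remaining constraints. If $\nu_1=0$, the rate would be zero. If $P>0$ and $\nu_2=0$, the solution would also be optimal at $P=\infty$. So these multipliers are positive and both constraints are tight.

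Positivity of $\hat\lambda_\ell$ is immediate for $P=0$ and for the KL divergence. In the remaining case, minimizing (18) over $\hat\lambda_\ell$ gives
$$\sqrt{\hat\lambda_\ell}=\sqrt{\lambda_\ell}\ \frac{\nu_1\sqrt{q_\ell}+\nu_2}{\nu_1+\nu_2}>0.$$
This argument applies unchanged to the program of Theorem 1, in which $p$ is fixed at $(1,\dots,1,0,\dots,0)$.

### 2) The allocation

For $y\ge0$, let $f(y)=\min_{0\le x<1}\{r(x)-2\nu_1\sqrt{yx}\}$. The unique minimizer $x(y)$ solves $\sqrt x=2\nu_1\sqrt y\,(1-x)$, that is,
$$1-x(y)=\frac2{1+\sqrt{1+16\nu_1^2y}}.$$
We have $f(0)=0$ and $f'(y)=-2\nu_1^2(1-x(y))$, so $f$ is strictly convex. Also $f(y)=O(\sqrt y)$, so $pf(y/p)\to0$ as $p\downarrow0$.

Fix $\hat\lambda$ and put $y_\ell=\lambda_\ell\hat\lambda_\ell>0$. Minimizing (18) over $q$ gives $q_\ell=p_\ell\,x(y_\ell/p_\ell)$ and leaves $\sum_\ell p_\ell f(y_\ell/p_\ell)$ plus a constant. Since $\kappa<L$, there is $\theta>0$ with $\sum_\ell\min\{1,y_\ell/\theta\}=\kappa$. Lemma 1 now gives (9), which proves Theorem 4.

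For $P=0$, we have $y_\ell=\lambda_\ell^2$ and $\theta=\lambda_0^2$. For every $\nu_1=\nu>0$, the point (9) minimizes (18), so it is optimal for its own distortion. It satisfies $\sqrt{q_\ell}=2\nu\lambda_\ell(1-x(\bar\lambda_\ell^2))$, which gives (10). As $\nu$ ranges over $(0,\infty)$, the distortion covers exactly the stated interval. Conversely, part 1 did not use activity when $P=0$, so every $D$ with $0<R^*_\kappa(D,0)<\infty$ arises from some $\nu>0$. This proves Corollary 3. ∎

## Appendix F: Proof of Theorem 5

### 1) Inactive perception constraint

At $P=\infty$, the best choice is $\hat\lambda_\ell=\lambda_\ell q_\ell$, and (2) reduces to $\sum_\ell\lambda_\ell(1-q_\ell)\le D$. The program of Theorem 1 is then classical reverse water-filling on the first $k$ components. Let $\nu>0$ be its multiplier, and put $e_\ell=\min_x\{r(x)-\nu\lambda_\ell x\}$. Then $e_1\le\dots\le e_L\le0$. Every feasible point of (8) with $\kappa=k$ and $P=\infty$ satisfies
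$$\sum_\ell p_\ell r(q_\ell/p_\ell)\ge\sum_\ell p_\ell e_\ell+\nu\Big(\sum_\ell\lambda_\ell-D\Big)\ge\sum_{\ell\le k}e_\ell+\nu\Big(\sum_\ell\lambda_\ell-D\Big)=R_k^{\rm fix}(D,\infty).$$
By Theorem 3 and inactivity,
$$R_k(D,P)\ge R^*_k(D,\infty)\ge R^{\rm fix}_k(D,\infty)=R_k^{\rm fix}(D,P).$$

### 2) Active perception constraint

Let $(q,\hat\lambda)$ be optimal in Theorem 1. Choose $i\le k$ with $q_i>0$, and let $j=k+1$. By Appendix E-1, $\hat\lambda_j>0$. Take a seed $\xi\sim\mathcal N(0,1)$ and a threshold $t>0$, and put $\delta=\Pr(|\xi|>t)$. Modify (4) as follows.

- If $|\xi|\le t$, set $\hat G_j=\xi$.
- If $|\xi|>t$, measure $G_j$ in place of $G_i$. Set $\hat G_i=N_i$ and $\hat G_j=|\xi|\,\mathrm{sgn}\big(\sqrt{q_i}\,G_j+\sqrt{1-q_i}\,N_j\big)$.

Given $|\xi|$, the sign of $\hat G_j$ is fair, and the other coordinates are independent standard Gaussians, independent of that sign. Hence $\hat G\sim\mathcal N(0,I)$, and the perception loss is unchanged. For each value of the seed, the scheme uses at most $k$ measurements and has rate at most $\sum_\ell r(q_\ell)$.

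Only two correlations change:
$$\mathbb E[G_i\hat G_i]=(1-\delta)\sqrt{q_i},\qquad\mathbb E[G_j\hat G_j]\ge\delta t\sqrt{2q_i/\pi}.$$
The distortion is therefore at most
$$D-2\delta\sqrt{q_i}\Big(t\sqrt{2\lambda_j\hat\lambda_j/\pi}-\sqrt{\lambda_i\hat\lambda_i}\Big),$$
which is less than $D$ for large $t$. Finally, with a small probability determined by a further seed, replace the reconstruction by an independent vector with the same law. Both constraints still hold, and the rate falls strictly below $R_k^{\rm fix}(D,P)$. ∎

## Appendix G: Proofs of Propositions 1 and 2

### 1) High-distortion compression

Let $s=\sum_\ell\lambda_\ell^2$. Since $p_\ell\bar\lambda_\ell^2=\lambda_\ell^2$, expanding (10) at $\nu=0$ gives $\epsilon=4\nu s+O(\nu^3)$ and $R_k^*=2\nu^2s+O(\nu^4)$. Hence
$$R_k\ge R_k^*=\frac{\epsilon^2}{8s}+O(\epsilon^4).$$
For fixed measurements, the optimal solution is $q_\ell=x(\lambda_\ell^2)$ for $\ell\le k$, with $x(\cdot)$ as in Appendix E-2. The same expansion then holds with $s$ replaced by $\sum_{\ell\le k}\lambda_\ell^2$.

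For the upper bound on $R_k$, let the seed be an independent copy $\tilde X$ of $X$, and measure only $Y=\tilde X^TX$. Output $\hat X=\pm\tilde X$, choosing the plus sign with probability $\frac12(1+\tanh tY)$, where $t>0$. Given $\tilde X$, the sign is fair by symmetry of $X$, so $P_{\hat X}=P_X$. Since $\mathbb EY^2=s$ and $\mathbb EY^4<\infty$,
$$\epsilon=2\,\mathbb E[Y\tanh tY]=2ts+O(t^3),$$
$$I(X;\hat X|\tilde X)=\mathbb E[tY\tanh tY-\log\cosh tY]=\tfrac12t^2s+O(t^4).$$
Eliminating $t$ gives $R_k\le R_1\le\epsilon^2/(8s)+O(\epsilon^4)$. ∎

### 2) Sharpness of the half measurement

Let $X=G$ and $P=0$, and normalize any scheme as in Step 2 of Appendix C. By (14), $\|\mathbb E[G|K,Y^k,\hat X]\|=\|Y^k\|$ and $Y^k\sim\mathcal N(0,I_k)$. Put
$$c_k=\mathbb E\|Y^k\|=\sqrt2\,\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}.$$
Since $\hat X\sim\mathcal N(0,I_L)$, we have $\mathbb E(\|\hat X\|-\sqrt L)^2\le\mathbb E(\|\hat X\|^2-L)^2/L=2$. Therefore
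$$\mathbb E[X^T\hat X]\le\mathbb E\big[\|Y^k\|\,\|\hat X\|\big]\le c_k\sqrt L+\sqrt{2k}.$$
So $R_k(D,0)=\infty$ for $D<2L-2c_k\sqrt L-2\sqrt{2k}$.

On the other hand, Corollary 3 gives $R^*_{k-c}(D,0)<\infty$ for $D>2L-2\sqrt{(k-c)L}$. By Stirling's formula, $c_k^2=k-\frac12+O(1/k)$, so $c_k^2<k-c$ for large $k$. For such $k$, the two ranges of $D$ overlap when $L$ is large. ∎
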